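# Protection Levels Without Induction: A Short Convergence Proof for the van Ryzin–McGill Algorithm

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of van Ryzin and McGill (2000) that their adaptive seat protection levels converge to the optimal levels, almost surely and at a polynomial rate in mean square. The assumptions are theirs: independent flights with a common bounded demand distribution, Lipschitz distributions of cumulative demand, a slope condition at the optimum, and step sizes $a/(n+b)$. The proof measures the errors of all fare classes in one weighted norm. It uses no induction on the fare classes and no convergence theorem for martingales or stochastic approximation. A variant of the argument removes the assumption of bounded demand.

(*Revenue Management*; *Airlines*; *Protection Levels*; *Adaptive Algorithms*; *Stochastic Approximation*; *Lyapunov Functions*)

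## Introduction

An airline that sells a discount seat gives up the chance of selling it later at a higher fare. On a single flight leg this trade-off is managed with *protection levels*, which specify how many seats to hold back for the higher fare classes. Littlewood (1972) found the optimal level for two classes, and Brumelle and McGill (1993) characterized the optimal levels for any number of nested classes.

With two classes, high-fare demand $X$, and a ratio $r$ of discount fare to full fare, the optimal level satisfies

$$P(X>\theta^*)=r. \tag{1}$$

This equation can be solved without knowing the distribution of $X$. One raises the level after each flight on which demand exceeds it and lowers it otherwise, in the manner of Robbins and Monro (1951). On average each adjustment points toward $\theta^*$, so convergence follows from expanding the squared error.

Van Ryzin and McGill (2000) extended this scheme to many classes, where the average adjustment can point away from the optimum. Their convergence proof therefore proceeds by induction on the classes. The first class is handled by convergence and rate theorems from Benveniste et al. (1990). Each later class requires an almost sure summability lemma, the supermartingale lemma of Robbins and Siegmund (1971), an argument identifying the limit, and a lemma on numerical recursions. The rate must be carried through the induction, because convergence of each class is deduced from the rates of those before it.

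Theirs is the only proof of the theorem that we know. Kunnumkal and Topaloglu (2009) and Huh and Rusmevichientong (2014) study other adaptive methods for the same allocation problem. Shen and Chen (2022) and Huang et al. (2024) obtain rates for general coupled recursions, also by combining the errors in one Lyapunov function. Their theorems require each component of the mean adjustment to have a root for every value of the preceding coordinates, which fails here (see §2).

Can the two-class argument be made to work for all classes at once? In this paper we show that it can, provided the error in class $i$ is scaled by $\epsilon^i$ for a small $\epsilon>0$. Such scaling is a classical device for triangular matrices and interconnected systems; see Horn and Johnson (1985, Lemma 5.6.10) and Khalil (2002, §9.5). Our contribution is to apply it to this algorithm and obtain a complete elementary proof.

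Sections 1 and 2 describe the model and the algorithm. The whole proof is in §3. In §4 we show that, under the same assumptions, suitable step sizes give mean square error $O(1/n)$ in every class, and that the theorem holds without bounded demand. An example in §5 shows why weights are needed, and §6 concludes.

## 1. Notation, Model, and Optimality Conditions

Subscripts on vectors refer to fare classes and superscripts to flights. We write $\mathbf 1(E)$ for the indicator of $E$ and (a.s.) for *almost surely*. The letter $C$ stands for a finite constant that does not depend on $n$ and may change from line to line.

There are $k+1$ classes, with fares $f_1>\cdots>f_{k+1}>0$ and fare ratios $r_i=f_i/f_1$. Demand in class $i$ is $X_i\ge 0$, and $S_i=X_1+\cdots+X_i$. The demand vectors $X^1,X^2,\ldots$ of successive flights are independent copies of $X=(X_1,\ldots,X_{k+1})$. For $\theta\in\mathbb R^k$, the *fill events* are

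$$A_i(\theta,X)=\{S_1>\theta_1,\ldots,S_i>\theta_i\},\qquad i=1,\ldots,k.$$

Brumelle and McGill (1993) show that if class demands are independent and continuous and lower fares book first, then optimal protection levels satisfy

$$P(A_i(\theta^*,X))=r_{i+1},\qquad i=1,\ldots,k. \tag{2}$$

We fix a solution $\theta^*$ of (2). Its optimality plays no part in the proofs.

## 2. The Adaptive Algorithm

Put

$$H_i(\theta,X)=r_{i+1}-\mathbf 1(A_i(\theta,X)),\qquad h_i(\theta)=EH_i(\theta,X).$$

Then $|H_i|\le 1$, and (2) says that $h(\theta^*)=0$. From an arbitrary fixed $\theta^1\in\mathbb R^k$, the algorithm sets

$$\theta^{n+1}=\theta^n-\gamma_nH(\theta^n,X^n),\qquad \gamma_n=\frac{a}{n+b}, \tag{3}$$

where $a>0$ and $b\ge0$. The iterates need not be ordered, so bookings are controlled with the levels $p_i(\theta)=\max_{1\le j\le i}\theta_j$.

The function $h_i$ depends only on $\theta_1,\ldots,\theta_i$ and is nondecreasing in each of them. It need not have a root in $\theta_i$. For instance, $h_2>0$ for every $\theta_2$ when $P(X_1>\theta_1)<r_3$. It does have a root when the preceding levels are optimal, and for that case we write

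$$g_i(x)=h_i(\theta_1^*,\ldots,\theta_{i-1}^*,x).$$

## 3. Convergence Proof

We use two lemmas. The first rests on the fact that two levels that are out of order have the same fill event. Van Ryzin and McGill use this fact for part (a). It also yields part (b), which they state without a written proof.

LEMMA 1. (a) $\theta_1^*\le\cdots\le\theta_k^*$.

(b) *If demand has bounded support, there is a constant $R$ such that $|\theta_i^n-\theta_i^*|\le R$ for all $i$ and $n$ (a.s.).*

PROOF. Set $\theta_0=S_0=0$ and let $A_0$ be the sure event. Then $H_0=r_1-1=0$, so (3) also holds for coordinate $0$. If $\theta_{i-1}>\theta_i$, then on $A_{i-1}$ we have $S_i\ge S_{i-1}\ge\theta_{i-1}>\theta_i$. Hence $A_i=A_{i-1}$ and

$$H_i-H_{i-1}=r_{i+1}-r_i<0. \tag{4}$$

At $\theta^*$ the left side has mean zero, which proves (a).

For (b), let $S_k\le M$ (a.s.), and consider the $2k$ quantities $\theta^n_{i-1}-\theta^n_i$ and $\theta_i^n-M$. In one step they change by $\gamma_n(H_i-H_{i-1})$ and $-\gamma_nH_i$, respectively, so none rises by more than $\gamma_1$. None rises while it is positive: the first kind by (4), and the second because $\theta_i>M$ rules out $A_i$. So none ever exceeds $D$, the largest of $\gamma_1$ and their initial values. Summing the first $i$ quantities of the first kind gives $-\theta_i^n\le kD$, and the second kind gives $\theta_i^n\le M+D$. □

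The second lemma supplies the norm.

LEMMA 2. *Let $0<\delta\le L$ and $\epsilon=\delta/(2k^2L)$. On $\mathbb R^k$, put $\langle u,z\rangle=\sum_i\epsilon^{2i}u_iz_i$ and $\|u\|^2=\langle u,u\rangle$. If*

$$u_iz_i\ge\delta u_i^2-L\sum_{j<i}|u_i||u_j|\qquad\text{for all } i,$$

*then $\langle u,z\rangle\ge\frac{\delta}{2}\|u\|^2$.*

PROOF. Since $\epsilon^i|u_i|\le\|u\|$ and $\epsilon\le1$, we have $\epsilon^{2i}|u_i||u_j|\le\epsilon\|u\|^2$ for $j<i$. Multiplying the $i$th hypothesis by $\epsilon^{2i}$ and summing gives $\langle u,z\rangle\ge(\delta-k^2L\epsilon)\|u\|^2$. □

We can now prove the theorem of van Ryzin and McGill.

THEOREM 1. *Let $\theta^n$ be given by (3), and assume the following for $i=1,\ldots,k$:*

A1) *$X_i$ has bounded support.*

A2) *There are $\delta_0,\rho>0$ such that $(x-\theta_i^*)g_i(x)\ge\delta_0|x-\theta_i^*|^2$ whenever $|x-\theta_i^*|\le\rho$.*

A3) *There is an $L$ such that $|P(S_i<x)-P(S_i<y)|\le L|x-y|$ for all $x,y$.*

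*Then, for every $i$,*

$$\theta_i^n\to\theta_i^*\quad(a.s.), \tag{5}$$

$$p_i(\theta^*)=\theta_i^*, \tag{6}$$

*and there is a $\beta>0$ such that, for all $i$ and $n$,*

$$E|\theta_i^n-\theta_i^*|^2\le C\gamma_n^{\beta}. \tag{7}$$

*In particular, since $\gamma_n$ is bounded, $E|\theta_i^n-\theta_i^*|^2\le C\gamma_n^{\beta/2^{i-1}}$.*

PROOF. Statement (6) is Lemma 1(a). Take $R$ from Lemma 1(b), and enlarge $R$ and $L$ so that $R\ge\rho$ and $L\ge\delta_0$. Put $\delta=\delta_0\rho/R$, and use the norm of Lemma 2.

*Step 1: The mean adjustment points toward $\theta^*$.* Write $u=\theta-\theta^*$. Because $g_i$ is nondecreasing, A2 gives

$$u_i\,g_i(\theta_i)\ge\delta_0|u_i|\min\{|u_i|,\rho\}, \tag{8}$$

and the right side is at least $\delta u_i^2$ when $|u_i|\le R$. Replacing $\theta_1,\ldots,\theta_{i-1}$ by their optimal values changes $\mathbf 1(A_i)$ only if some $S_j$ with $j<i$ lies between $\theta_j$ and $\theta_j^*$. So by A3,

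$$|h_i(\theta)-g_i(\theta_i)|\le\sum_{j<i}P(S_j\text{ lies between }\theta_j\text{ and }\theta_j^*)\le L\sum_{j<i}|u_j|. \tag{9}$$

Thus Lemma 2 applies with $z=h(\theta)$, and

$$\langle\theta-\theta^*,h(\theta)\rangle\ge\tfrac{\delta}{2}\|\theta-\theta^*\|^2\qquad\text{whenever }\max_i|\theta_i-\theta_i^*|\le R. \tag{10}$$

*Step 2: The rate.* Let $v_n=E\|\theta^n-\theta^*\|^2$. Expand the square using (3). Since $X^n$ is independent of $\theta^n$ and $\|H\|^2\le k$, Lemma 1(b) and (10) give

$$v_{n+1}\le v_n-2\gamma_nE\langle\theta^n-\theta^*,h(\theta^n)\rangle+k\gamma_n^2\le(1-\delta\gamma_n)v_n+k\gamma_n^2. \tag{11}$$

Fix $\beta\in(0,1)$ with $\beta\le\delta a$. Because $\gamma_n/\gamma_{n+1}=1+\gamma_n/a$,

$$(1-\delta\gamma_n)(\gamma_n/\gamma_{n+1})^\beta\le e^{-\delta\gamma_n+\beta\gamma_n/a}\le1.$$

Dividing (11) by $\gamma_{n+1}^\beta$ therefore gives

$$\frac{v_{n+1}}{\gamma_{n+1}^{\beta}}\le\frac{v_n}{\gamma_n^{\beta}}+\frac{k\gamma_n^2}{\gamma_{n+1}^{\beta}}.$$

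The last term is $O(n^{\beta-2})$, which is summable, so $v_n/\gamma_n^\beta$ is bounded. This proves (7).

*Step 3: Almost sure convergence.* Let $n_m=m^q$, with an integer $q>1/\beta$. By (7),

$$E\sum_m|\theta_i^{n_m}-\theta_i^*|^2\le C\sum_m m^{-q\beta}<\infty,$$

so $\theta_i^{n_m}\to\theta_i^*$ (a.s.). Between times $n_m$ and $n_{m+1}$, the iterate $\theta_i^n$ moves by at most $a(n_{m+1}-n_m)/n_m$, which tends to zero. This proves (5). □

Assumption A2 calls for a comment. Van Ryzin and McGill write it for all $x$. As $|g_i|\le1$, it cannot hold on the whole real line, and their discussion after the theorem treats it as a condition near $\theta^*$. The local form above is implied by their inequality on any range that includes a neighborhood of $\theta_i^*$. Theorem 1 therefore contains their result, for every starting point and every choice of $a$ and $b$.

Estimate (9) is taken from their proof. Recursions like (11) go back to Chung (1954), and Step 3 is the subsequence argument familiar from the strong law of large numbers (Chung 1974, §5.1). The saving comes from (10), which treats all classes together. The rate is then obtained first, and almost sure convergence follows from it.

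## 4. Modifications to the Basic Argument

This section gives two refinements. Neither is needed for Theorem 1.

### 4.1. Faster Rates

Under A1–A3, Step 2 proves (7) for every $\beta\in(0,1)$ with $\beta\le\delta a$. If $c=\delta a>1$, then (7) also holds with $\beta=1$.

To see this, put $s=n+b$ and choose $n_0$ with $n_0+b\ge c$. Take $K\ge ka^2/(c-1)$ so large that $v_{n_0}\le K/(n_0+b)$. If $n\ge n_0$ and $v_n\le K/s$, then (11) gives

$$v_{n+1}\le\frac{K(s-c)+ka^2}{s^2}\le\frac{K(s-1)}{s^2}\le\frac{K}{s+1}.$$

Hence $v_n\le K/(n+b)$ for all $n\ge n_0$.

The constants $R$ and $\delta$ depend on the step sizes only through $\gamma_1=a/(1+b)$. Holding $\gamma_1$ fixed and taking $a$ large enough thus gives mean square error $O(1/n)$ in every class. Our bound for class $i$ carries the factor $\epsilon^{-2i}$, so it is consistent with the slower approach of the lower classes in the simulations of van Ryzin and McGill.

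### 4.2. Unbounded Demand

Assumption A1 excludes common demand models such as the log-normal. It can be removed by replacing the squared norm with a function that is quadratic near $\theta^*$ and grows exponentially. Functions of this kind have been used in quantile estimation by Costa and Gadat (2020) and Zhang et al. (2025).

THEOREM 2. *Let $\theta^n$ be given by (3). Then A2 and A3 alone imply (5), (6), and (7).*

PROOF. Lemma 1(a) does not use A1, so (6) holds. Write $u=\theta-\theta^*$ and $t_i=\tanh u_i$, so that

$$\tfrac12\min\{|u_i|,1\}\le|t_i|\le\min\{|u_i|,1\}.$$

By (8), $t_ig_i(\theta_i)\ge\delta t_i^2$, where now $\delta=\delta_0\min\{\rho,1\}$. The $j$th probability in (9) is at most $\min\{L|u_j|,1\}\le L'|t_j|$, where $L'=2\max\{L,1,\delta\}$. Lemma 2, with constants $\delta$ and $L'$, gives

$$\langle t,h(\theta)\rangle\ge\tfrac\delta2\|t\|^2\qquad\text{for all }\theta\in\mathbb R^k.$$

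Let $U(\theta)=\prod_i(\cosh u_i)^{\epsilon^{2i}}\ge1$. The function $\log\cosh$ has derivative $\tanh$ and second derivative at most $1$. Since $|\langle t,H\rangle|\le k$, it follows that for $0<\gamma\le\gamma_1$,

$$U(\theta-\gamma H)\le U(\theta)\,e^{-\gamma\langle t,H\rangle+k\gamma^2/2}\le U(\theta)\bigl(1-\gamma\langle t,H\rangle+C\gamma^2\bigr).$$

Also, because $\cosh^{-2}u_i=1-t_i^2$ and $\epsilon^{2i}\le 2$,

$$1-\frac1{U(\theta)}\le1-\prod_i(1-t_i^2)\le\sum_it_i^2\le\epsilon^{-2k}\|t\|^2.$$

Put $w_n=EU(\theta^n)-1$, which is finite because the steps are bounded. With $c=\delta\epsilon^{2k}/4$, the last three displays give

$$w_{n+1}\le(1-2c\gamma_n)w_n+C\gamma_n^2(w_n+1).$$

For large $n$ the right side is at most $(1-c\gamma_n)w_n+C\gamma_n^2$. The argument of Step 2 then gives $w_n\le C\gamma_n^\beta$ for some $\beta>0$.

For $\lambda>0$, the ratio $((\cosh x)^\lambda-1)/x^2$ is positive and continuous for $x\ne0$. It tends to $\lambda/2$ as $x\to0$ and to infinity as $|x|\to\infty$, so it is bounded away from zero. Hence $u_i^2\le C(U(\theta)-1)$, which proves (7). Step 3 gives (5) without change. □

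## 5. A Numerical Example

The weights in (10) cannot in general be omitted. Take $k=2$, $r_2=1/2$, and $r_3=1/4$. Let $X_1$ and $X_2$ be independent and uniform on $[0,1]$ and $[0,20]$. For $0\le\theta_1\le1\le\theta_2\le20$,

$$h_1(\theta)=\theta_1-\frac12,\qquad h_2(\theta)=\frac14-(1-\theta_1)\left(1-\frac{\theta_2-(1+\theta_1)/2}{20}\right).$$

Thus $\theta^*=(0.5,\,10.75)$, and A1–A3 hold. At $\theta=(0.6,\,9.75)$ we have $h(\theta)=(0.1,\,0.029)$, so

$$(\theta-\theta^*)^Th(\theta)=0.01-0.029<0.$$

The first level is too high, which makes the second fill event too rare. On average the second level is therefore lowered, although it is already too low, and the Euclidean distance to $\theta^*$ grows. The weighted norm discounts this loss relative to the progress made in the first class.

## 6. Conclusions

An error in one protection level affects only the levels that follow it, and under A3 its effect is at most proportional to its size. Geometric weights make these effects small compared with the restoring force in A2. The convergence theorem for many fare classes then reduces to the single scalar recursion (11).

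Our results concern the unconstrained recursion (3) with independent, identically distributed flights. We have not treated integer seat allocations, nonstationary demand, or levels that are revised during the booking period.
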